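# A Deterministic Algorithm for Locating Deep Points and Estimating Volumes of Solution Sets in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every halfspace containing the center of gravity of a polytope holds a constant fraction of its volume. For the analytic center this fraction can be exponentially small. We consider a $d$-dimensional polytope $K$ given as a projection of a bounded polyhedron with $n$ rational inequalities. Bounded solution sets of linear programs are a special case. We give a deterministic algorithm that starts from the analytic center and solves one semidefinite program. It returns a point for which the fraction is at least $\exp(-\varepsilon d)/4$, together with the volume of $K$ to within a factor $\exp(\varepsilon d)$. For each fixed $\varepsilon>0$, the running time is polynomial when $n=O(d)$ and quasi-polynomial in general. For projections with $n\le 7d$, we also show that replacing $\varepsilon d$ by $d^{1-c}$, $c>0$, in either guarantee is at least as hard as deterministically estimating the acceptance probability of a Boolean formula.

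**Keywords:** Center of gravity, analytic center, halfspace depth, volume, derandomization.

**Abbreviated Title:** Deep Points and Volumes of Solution Sets

## 1 Introduction

When a linear program has many solutions, one often wants a solution that lies well inside the solution set. Zhang and El-Bakry (Ref. 1), motivated by Data Envelopment Analysis, gave a polynomial algorithm that converges to a weighted analytic center of that set. They also named the center of gravity as a candidate, but set such geometric centers aside because of their cost. In this paper we ask how much of the centrality of the center of gravity an efficient deterministic algorithm can recover.

Consider the linear program

$$\text{minimize } c^Tu\quad\text{subject to } Au=b,\ u\ge0,$$

with rational data and a bounded solution set of positive dimension. The affine hull of this set can be found in polynomial time. In coordinates on the hull, the solution set has the form

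$$Q=\{y\in\mathbf R^D:\ a_i^Ty\le\beta_i,\ i=1,\dots,n\}. \tag{1}$$

Often only some of the variables are of interest. We therefore write $y=(x,z)\in\mathbf R^d\times\mathbf R^{D-d}$, where $1\le d\le D$, and study the projection

$$K=\operatorname{pr}(Q)=\{x:\ (x,z)\in Q\text{ for some }z\}. \tag{2}$$

Throughout, the input is a rational system (1) of bit length $L$, with $Q$ bounded and of nonempty interior. In particular $n>d$. The case $K=Q$ is allowed.

The *depth* of a point $x$ is

$$\operatorname{depth}(x)=\inf\{\operatorname{vol}(K\cap H)/\operatorname{vol}K:\ H\text{ a closed halfspace containing }x\}.$$

It is affinely invariant and does not depend on how $K$ is described. The center of gravity has depth at least $1/e$ (Ref. 2). The analytic center has no such guarantee. If the cube $[0,1]^d$ is described with each inequality $x_i\ge0$ written twice, its analytic center is $(2/3,\dots,2/3)$. By Hoeffding's inequality, this point has depth at most $\exp(-d/18)$.

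Computing the center of gravity exactly is #P-hard (Ref. 3). Random sampling gives accurate volumes and points of constant depth in polynomial time (Refs. 4, 5). Removing the randomness for explicitly given polytopes is a long-standing problem; see Ref. 6.

For bodies given by a membership oracle, a deterministic volume estimate within $(1+\varepsilon)^d$ needs exponentially many queries (Ref. 7), and exponential time suffices (Refs. 6, 8). For $K=Q$, Barvinok and Rudelson (Ref. 9) used the analytic center to obtain a factor $C^{\,n-d}$ in polynomial time, with $C=4.89$ for large $n-d$. Much finer estimates are known for special families (Refs. 10, 11). A recent preprint (Ref. 12) also derives deterministic volume bounds for explicit polytopes by a Gaussian method. We know that work only in part and make no quantitative comparison with it.

We prove two results.

**(A)** For $0<\varepsilon\le1$, one can compute deterministically a point of depth at least $\exp(-\varepsilon d)/4$ and a number within $\varepsilon d$ of $\ln\operatorname{vol}K$, in time

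$$L^{O(1)}\,(n/\varepsilon)^{O\left(\varepsilon^{-2}\ln^5(2n/(\varepsilon d))\right)}. \tag{3}$$

For fixed $\varepsilon$, this is polynomial when $n=O(d)$ and quasi-polynomial for all $n$.

**(B)** Suppose that, for some fixed $c>0$ and all inputs (1)–(2) with $n\le7d$, one could reach depth $\exp(-d^{1-c})$, or error $d^{1-c}$ in $\ln\operatorname{vol}K$, in deterministic polynomial (or quasi-polynomial) time. Then the acceptance probability of a Boolean formula could be estimated additively in deterministic polynomial (or quasi-polynomial) time.

Thus an explicit description removes the exponential oracle barrier at accuracy $(1+\varepsilon)^d$. For projections, the next level of accuracy meets a central problem of derandomization.

Section 2 collects known tools, and Section 3 presents the algorithm. Result (A) is proved in Section 4 and result (B) in Section 5. Section 6 contains concluding remarks. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p$ norm of a random variable, and $u_\pm=\max(\pm u,0)$.

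## 2 Analytic Center and Gaussian Preliminaries

As in Ref. 9, the analytic center supplies our coordinates.

**Lemma 2.1** In polynomial time one can rescale the inequalities and make an invertible affine change of variables, in which the new $x$ depends only on the old $x$, so that all $\beta_i=1$ and

$$\tfrac14I\preceq\sum_ia_ia_i^T\preceq I,\qquad \sum_i(1-a_i^Ty)\le2n\ \text{ and }\ \|y\|\le6n\quad\text{for all }y\in Q. \tag{4}$$

**Proof:** A rational interior point at which the logarithmic barrier has Newton decrement at most $1/3$ can be found in polynomial time (Ref. 13). Move it to the origin and scale the inequalities so that $\beta_i=1$. With $H=\sum_ia_ia_i^T$, the decrement bound reads

$$\Big|\sum_ia_i^Ty\Big|\le\tfrac13(y^THy)^{1/2}.$$

For $y\in Q$ let $S=\sum_i(1-a_i^Ty)$. Then $(y^THy)^{1/2}\le\sum_i|a_i^Ty|\le S+n$, so $S\le n+(S+n)/3$. Hence $S\le2n$ and $y^THy\le9n^2$.

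Factor $H^{-1}=G\Delta G^T$, with $G$ unit lower triangular and $\Delta$ diagonal. Then $G^THG$ is diagonal. Scale the columns of $G$ by powers of two so that its diagonal entries lie in $[1/4,1]$. The substitution $y=Gy'$ gives (4). $\square$

We assume (4) from now until the end of Section 4. In particular, $\|a_i\|\le1$ and the origin is interior to $K$.

Let $\gamma$ be the standard Gaussian measure on $\mathbf R^N$, and let $\xi$ have law $\gamma$. The next lemma is Talagrand's transportation inequality for a conditioned Gaussian. His proof (Ref. 14) proceeds one coordinate at a time and gives the triangular form stated here.

**Lemma 2.2 (Talagrand)** Let $E\subset\mathbf R^N$ be closed and convex with $\gamma(E)>0$. There is a measurable map $\Theta:\mathbf R^N\to\mathbf R^N$, whose $j$-th coordinate depends only on the first $j$ coordinates of its argument, such that $\Theta(\xi)\in E$ almost surely and

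$$\tfrac12\,\mathbf E\|\Theta(\xi)-\xi\|^2\le-\ln\gamma(E).$$

Every $f\in L_2(\gamma)$ has a Hermite expansion $f=\sum_{j\ge0}f^{[j]}$, where $f^{[j]}$ is the component of degree $j$. For complex $\omega$ with $|\omega|\le1$, put $M_\omega f=\sum_j\omega^jf^{[j]}$. The Ornstein–Uhlenbeck semigroup $P_t=M_{\exp(-t)}$ satisfies

$$P_tf(u)=\mathbf E f\big(e^{-t}u+\sqrt{1-e^{-2t}}\,\xi\big). \tag{5}$$

It is self-adjoint, preserves expectations, and contracts every $L_p(\gamma)$.

**Lemma 2.3 (Weissler, Epperson; Refs. 15, 16)** If $2|\operatorname{Im}\omega|\le\sqrt3\,(1-|\omega|^2)$, then $\|M_\omega f\|_4\le\|f\|_4$ for all $f\in L_4(\gamma)$, in every dimension $N$.

We write $h(X)$ for differential entropy and use three more standard facts.

- Marginals of log-concave functions are log-concave (Prékopa, Ref. 17).
- Relative entropy does not increase when the same map is applied to both measures.
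- For integrable $g\ge0$, Gibbs' inequality gives $h(X)+\mathbf E\ln g(X)\le\ln\int g$ whenever the left side is defined.

## 3 The Algorithm

The volume of $K$ is nearly proportional to the probability that a long Gaussian random walk ends in $K$. By Lemma 2.2, the walk can be steered into $K$ at a quadratic cost no greater than minus the logarithm of this probability. In continuous time the least cost equals that logarithmic quantity, by the formulas of Föllmer and of Boué and Dupuis; see Ref. 18.

Finding the cheapest steering is a convex problem of infinite dimension. We make it finite by keeping only Hermite coefficients of low degree, and by testing the nonnegativity of each slack only against squares of polynomials. Such tests are due to Lasserre (Ref. 19). Semidefinite programs over Gaussian processes with low-degree dependence on the past appear, for another purpose, in Ref. 20. Our main task is to show that the degree need not grow with the dimension.

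Let $1/\varepsilon$ be a positive integer. Set

$$r=\frac n{\varepsilon d},\quad R=16r^2,\quad\sigma=\frac\varepsilon{4r},\quad\eta=\frac\varepsilon{8rR},\quad T=\Big\lceil\frac{18n^2}{\varepsilon\sigma^2}\Big\rceil,\quad s=\sigma^2T, \tag{6}$$

and

$$J=\Big\lceil2\log_2\frac2{\eta^2}\Big\rceil,\qquad\tau=\frac\varepsilon{2J^2},\qquad k=\Big\lceil\frac3{\tau^2}\Big\rceil\Big\lceil\log_2\frac{18J}{\eta^2\tau^2}\Big\rceil. \tag{7}$$

Note that $r>1/\varepsilon$ and $k=O(\varepsilon^{-2}\ln^5(2r))$.

Let $\xi_1,\dots,\xi_T$ be independent standard Gaussian vectors in $\mathbf R^d$, and write $\xi=(\xi_1,\dots,\xi_T)$. The unknowns of our program are

- a point $\bar x\in\mathbf R^d$;
- polynomial maps $U_j(\xi_1,\dots,\xi_j)$ into $\mathbf R^d$, of degree at most $2k$ and mean zero, for $j=1,\dots,T$;
- a polynomial map $Z(\xi)$ into $\mathbf R^{D-d}$, of degree at most $2k$.

They determine

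$$X=\bar x+\sigma\sum_{j=1}^T(\xi_j+U_j),\qquad Y=(X,Z),\qquad p_i=1-a_i^TY.$$

The program is

$$\begin{aligned}
\text{minimize}\quad&\tfrac12\sum_{j=1}^T\mathbf E\|U_j\|^2\\
\text{subject to}\quad&\mathbf E[p_iq^2]\ge0\quad\text{for all polynomials }q(\xi)\text{ of degree at most }k,\\
&\operatorname{Var}p_i\le R^2,\qquad i=1,\dots,n.
\end{aligned} \tag{8}$$

For each $i$, the first constraint is a linear matrix inequality in the coefficients of the unknowns. The objective and the variances are convex quadratics. Hence (8) is a semidefinite program. Its data are computed exactly from Gaussian moments, so nothing is sampled.

**Algorithm 3.1**

Given (1), the dimension $d$, and $\varepsilon$, do

(1) Normalize $Q$ as in Lemma 2.1, and compute the parameters (6) and (7).

(2) Find a rational feasible point of (8) whose objective value $v$ is within $\varepsilon$ of the minimum.

(3) Set
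$$\hat x=\frac{\bar x}{1+\varepsilon},\qquad\Lambda=\frac d2\ln(2\pi s)-v.$$

(4) Return $\hat x$ in the original coordinates. Correct $\Lambda$ by the logarithm of the determinant of the change in $x$, and return it to accuracy $\varepsilon$.

We first show that $\Lambda$ is not too small.

**Lemma 3.1** The number computed in step (3) satisfies $\Lambda\ge\ln\operatorname{vol}K-3\varepsilon d$.

**Proof:** For a nonnegative integer vector $\kappa$, let

$$Q^\kappa=\{y:\ R\kappa_i\le1-a_i^Ty\le R(\kappa_i+1),\ i=1,\dots,n\}\subset Q.$$

By (4), the cells with $\sum_i\kappa_i\le2n/R$ cover $Q$. Their number is at most

$$\sum_{\kappa\ge0}R^{\,2n/R-\sum_i\kappa_i}=R^{2n/R}(1-1/R)^{-n}\le\exp\frac{2n(1+\ln R)}R\le\exp\frac{4n}{\sqrt R}=\exp(\varepsilon d).$$

So some cell $Q'$ has a projection $K'$ with $\operatorname{vol}K'\ge\exp(-\varepsilon d)\operatorname{vol}K$.

Let $E=\{\xi:\sigma\sum_j\xi_j\in K'\}$. On $K$ we have $\|x\|^2/(2s)\le\varepsilon$, and therefore

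$$\gamma(E)\ge(2\pi s)^{-d/2}e^{-\varepsilon}\operatorname{vol}K'.$$

Take $\Theta$ from Lemma 2.2, and let $U_j$ be the $j$-th block of $\Theta(\xi)-\xi$. It depends only on $\xi_1,\dots,\xi_j$. The vector $X=\sigma\sum_j(\xi_j+U_j)$ lies in $K'$, and

$$\tfrac12\sum_j\mathbf E\|U_j\|^2\le\frac d2\ln(2\pi s)-\ln\operatorname{vol}K+\varepsilon d+\varepsilon. \tag{9}$$

Let $Z$ be the vector of least norm with $(X,Z)\in Q'$. Each slack $p_i$ is then nonnegative and confined to an interval of length $R$.

Now project every $U_j$ and $Z$ orthogonally onto the polynomials of degree at most $2k$. This replaces $p_i$ by its projection. It leaves $\mathbf E[p_iq^2]$ unchanged for $\deg q\le k$, and it increases neither the variances nor the cost. The projection of $U_j$ still depends only on $\xi_1,\dots,\xi_j$.

Finally, subtract its mean from each $U_j$ and absorb these means in $\bar x$. This does not increase the cost either. We obtain a feasible point of (8) satisfying (9). Step (2) loses at most a further $\varepsilon$. $\square$

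## 4 Approximation Properties

A feasible point of (8) need not satisfy $Y\in Q$. We show that, after slight smoothing, it nearly does. Four lemmas prepare the main theorem. The first two hold in every dimension $N$.

The first lemma uses complex contractivity and a conformal map in the manner of Mendel and Naor (Ref. 21) and Eskenazis and Ivanisvili (Ref. 22). Its rate is that of an inequality of Meyer. We include the short proof.

**Lemma 4.1** For every measurable $g:\mathbf R^N\to[0,1]$ there is a real polynomial $q$ of degree at most $k$ with $\|P_\tau g-q\|_4\le\eta^2/(6J)$.

**Proof:** For $|\zeta|<1$ put $\omega(\zeta)=\zeta/(1+\sqrt{1-\zeta^2})$. Then $|\omega|<1$ and $2\omega/(1+\omega^2)=\zeta$. Consequently

$$4|\omega|^2\le|1+\omega^2|^2=(1+|\omega|^2)^2-4(\operatorname{Im}\omega)^2,$$

which gives $2|\operatorname{Im}\omega|\le1-|\omega|^2$. By Lemma 2.3, $\|M_{\omega(\zeta)}g\|_4\le1$.

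Expand the holomorphic $L_2$-valued function $M_{\omega(\zeta)}g$ as $\sum_j\zeta^jG_j$. The function $\omega$ vanishes at zero and has real Taylor coefficients. Hence $G_j$ is a real combination of $g^{[0]},\dots,g^{[j]}$. Cauchy's formula on circles of radius tending to one gives $\|G_j\|_4\le1$.

Take $\zeta=1/\cosh\tau$. Then $\omega(\zeta)=e^{-\tau}$ and $\zeta\le1-\tau^2/3$. With $q=\sum_{j\le k}\zeta^jG_j$, formula (7) gives

$$\|P_\tau g-q\|_4\le\frac{\zeta^{k+1}}{1-\zeta}\le\frac3{\tau^2}\exp(-k\tau^2/3)\le\frac{\eta^2}{6J}.\qquad\square$$

The next lemma is the key step. It says that a smoothed bounded nonnegative function is close to a sum of squares, of a degree that is independent of $N$ and polylogarithmic in $1/\eta$.

**Lemma 4.2** For every measurable $f:\mathbf R^N\to[0,1]$ there is a finite sum $S$ of squares of polynomials of degree at most $k$ such that $\|P_\varepsilon f-S\|_2\le\eta^2$.

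**Proof:** Let $\phi(u)=u\ln u$. For every bounded random variable $W\ge0$,

$$\operatorname{Var}\sqrt W\le\mathbf E\phi(W)-\phi(\mathbf EW). \tag{10}$$

To see this, assume by homogeneity that $\mathbf EW=1$. Jensen's inequality for the measure with density $W$ gives

$$\mathbf E[W\ln W]\ge-2\ln\mathbf E\sqrt W\ge1-(\mathbf E\sqrt W)^2.$$

We construct functions $f_0=f,f_1,\dots,f_J$ with values in $[0,1]$ and $\mathbf Ef_j\le2^{-j}$. Suppose $f_j$ is given, with $j<J$. Put $w_l=P_{l\tau}f_j$ for $0\le l\le2J$. Then $\mathbf E\phi(w_0)\le0$. Since $u(1-\ln u)$ increases on $(0,1]$, we also have

$$\mathbf E\phi(w_{2J})\ge\phi(\mathbf Ef_j)\ge-2^{-j}(1+j\ln2)\ge-2^{-j}J.$$

Hence some $l<2J$ satisfies $\mathbf E\phi(w_l)-\mathbf E\phi(w_{l+1})\le2^{-j-1}$. For this $l$ define

$$g_j=\sqrt{w_l},\qquad f_{j+1}=P_\tau(g_j^2)-(P_\tau g_j)^2,\qquad t_j=(l+1)\tau\le\varepsilon/J.$$

At each point, $f_{j+1}$ is the variance of $g_j$ under the probability measure in (5). So $0\le f_{j+1}\le1$, and (10) gives

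$$f_{j+1}\le P_\tau\phi(w_l)-\phi(w_{l+1}).$$

Taking expectations yields $\mathbf Ef_{j+1}\le2^{-j-1}$, as required.

By construction, $P_{t_j}f_j=(P_\tau g_j)^2+f_{j+1}$. Put $s_j=\varepsilon-t_0-\dots-t_j\ge0$. Repeated substitution gives

$$P_\varepsilon f=\sum_{j=0}^{J-1}P_{s_j}\big[(P_\tau g_j)^2\big]+P_{s_{J-1}}f_J. \tag{11}$$

The last term has $L_2$ norm at most $2^{-J/2}\le\eta^2/2$.

Let $q_j$ approximate $P_\tau g_j$ as in Lemma 4.1. Then

$$\|(P_\tau g_j)^2-q_j^2\|_2\le\|P_\tau g_j-q_j\|_4\,\|P_\tau g_j+q_j\|_4\le\frac{\eta^2}{2J}.$$

By (11), $S=\sum_jP_{s_j}(q_j^2)$ has the required accuracy.

It remains to see that $P_t(q^2)$ is a sum of squares when $\deg q\le k$. Expand $q(e^{-t}u+\sqrt{1-e^{-2t}}\,\xi)$ in orthonormal Hermite polynomials of $\xi$. The coefficients are polynomials in $u$ of degree at most $k$. By (5) and Parseval's identity, $P_t(q^2)(u)$ is the sum of their squares. $\square$

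We now turn the solution of (8) into a random vector that has large entropy and violates each inequality only slightly.

**Lemma 4.3** Consider the feasible point found in step (2). Let $\rho=e^{-\varepsilon}$, let $\xi_{T+1}$ be a further independent standard Gaussian vector in $\mathbf R^d$, and put

$$\tilde X=P_\varepsilon X+\rho\sigma\xi_{T+1},\qquad\tilde Y=(\tilde X,P_\varepsilon Z).$$

Then $\mathbf E\tilde X=\bar x\in K$, and

$$h(\tilde X)\ge\Lambda-\varepsilon d, \tag{12}$$

$$\mathbf E(a_i^T\tilde Y-1)_+\le\frac\varepsilon{2r},\qquad i=1,\dots,n. \tag{13}$$

**Proof:** Taking $q=1$ in (8) shows that $\mathbf EY\in Q$. Hence $\mathbf E\tilde X=\bar x\in K$. The entropy of $\tilde X$ is finite, since $\tilde X$ has a bounded density and finite second moments.

Put $W_1=0$ and $W_{j+1}=P_\varepsilon U_j/\rho$. Then

$$\tilde X=\bar x+\rho\sigma\sum_{j=1}^{T+1}(\xi_j+W_j),$$

and $W_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. Since $U_j$ has mean zero, $\mathbf E\|W_{j+1}\|^2\le\mathbf E\|U_j\|^2$.

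The map $(\xi_j)_j\mapsto(\xi_j+W_j)_j$ is a triangular bijection with Jacobian one, so it preserves entropy. Also $\mathbf E[\xi_j^TW_j]=0$. The relative entropy of $(\xi_j+W_j)_j$ with respect to the standard Gaussian is therefore

$$\tfrac12\sum_j\big(\mathbf E\|\xi_j+W_j\|^2-\mathbf E\|\xi_j\|^2\big)=\tfrac12\sum_j\mathbf E\|W_j\|^2\le v.$$

It follows that $\tilde X$ has relative entropy at most $v$ with respect to the Gaussian of mean $\bar x$ and covariance $s'I$, where $s'=\rho^2\sigma^2(T+1)\ge\rho^2s$. That is,

$$-h(\tilde X)+\frac d2\ln(2\pi s')+\frac{\mathbf E\|\tilde X-\bar x\|^2}{2s'}\le v.$$

This implies (12).

For (13), fix $i$ and write $p=p_i$ and $\mu=\mathbf Ep\ge0$. We claim that

$$\mathbf E(P_\varepsilon p)_-\le2R\eta. \tag{14}$$

If $\mu\ge R/\eta$, this follows from $u_-\le(u-\mu)^2/(4\mu)$ and $\operatorname{Var}P_\varepsilon p\le R^2$.

Otherwise $\|p\|_2\le\mu+R\le2R/\eta$. Let $f$ be the indicator of $\{P_\varepsilon p<0\}$, and take $S$ from Lemma 4.2. The constraints of (8) give $\mathbf E[pS]\ge0$. Hence

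$$\mathbf E(P_\varepsilon p)_-=-\mathbf E[p\,P_\varepsilon f]\le\mathbf E[p(S-P_\varepsilon f)]\le\frac{2R}\eta\,\eta^2.$$

This proves (14). Since $\|a_i\|\le1$, the term $\rho\sigma\xi_{T+1}$ adds at most $\sigma$ to the expected violation. By (6), $2R\eta+\sigma=\varepsilon/(2r)$. $\square$

When $n=O(d)$, the bound (13) still allows a constant fraction of the inequalities to fail in a typical outcome. The last lemma shows that such violations add little entropy.

**Lemma 4.4** For every affine function $\ell$ on $\mathbf R^d$,

$$h(\tilde X)+\ell(\bar x)\le\ln\int_{(1+\varepsilon)K}e^{\ell(x)}\,dx+\varepsilon d.$$

**Proof:** For a positive vector $\beta\in\mathbf R^n$ let

$$K_\beta=\operatorname{pr}\{y:\ a_i^Ty\le\beta_i\text{ for all }i\},\qquad\Phi(\beta)=\int_{K_\beta}e^{\ell(x)}\,dx.$$

The set $\{(\beta,x):x\in K_\beta\}$ is convex, so $\ln\Phi$ is concave by Prékopa's theorem. It is also finite and nondecreasing in each coordinate. Let $\beta^0$ have all entries $1+\varepsilon$, so that $K_{\beta^0}=(1+\varepsilon)K$. Then $\ln\Phi$ has a supergradient $\nu\ge0$ at $\beta^0$.

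Choose $\beta$ at random, with the variables $\beta_i-1$ independent and exponential of rates $\lambda_i=\nu_i+2/\varepsilon$. Put $\psi(x)=\Pr(x\in K_\beta)$. By Fubini's theorem and the supergradient inequality,

$$\int\psi e^\ell=\mathbf E\Phi(\beta)\le\Phi(\beta^0)\prod_ie^{-\varepsilon\nu_i}\Big(1+\frac{\varepsilon\nu_i}2\Big)\le\Phi(\beta^0)\exp\Big(-\frac\varepsilon2\sum_i\nu_i\Big). \tag{15}$$

For any $y=(x,z)$, we have $x\in K_\beta$ whenever $\beta_i\ge a_i^Ty$ for all $i$. Thus

$$-\ln\psi(x)\le\sum_i\lambda_i(a_i^Ty-1)_+.$$

By (13), together with $r>1$ and $n/r=\varepsilon d$,

$$-\mathbf E\ln\psi(\tilde X)\le\frac\varepsilon2\sum_i\nu_i+\varepsilon d. \tag{16}$$

Gibbs' inequality gives $h(\tilde X)+\ell(\bar x)\le\ln\int\psi e^\ell-\mathbf E\ln\psi(\tilde X)$. When (15) and (16) are substituted, the terms in $\nu$ cancel. $\square$

We can now state the main result. Replacing $\varepsilon$ by $1/\lceil12/\varepsilon\rceil$ gives the form (A).

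**Theorem 4.1** Let $Q$ in (1) be rational and bounded, with nonempty interior. Let $K$ be its projection (2), and let $1/\varepsilon$ be a positive integer. Then the following hold for Algorithm 3.1.

(1) The returned number differs from $\ln\operatorname{vol}K$ by at most $4\varepsilon d$.

(2) The returned point has depth at least $\frac14\exp(-12\varepsilon d)$ in $K$.

(3) The algorithm is deterministic, and its number of bit operations is bounded by (3). For fixed $\varepsilon$ it is polynomial if $n=O(d)$, and quasi-polynomial in general.

**Proof:** (1) Apply (12) and Lemma 4.4 with $\ell=0$. This gives

$$\Lambda-\varepsilon d\le h(\tilde X)\le\ln\operatorname{vol}K+2\varepsilon d.$$

With Lemma 3.1, we obtain $|\Lambda-\ln\operatorname{vol}K|\le3\varepsilon d$. Step (4) adds an error of at most $\varepsilon$.

(2) We use the convexity of logarithmic tails, which also underlies the comparison of depth with the Cramér transform in Ref. 23. Put $K^+=(1+\varepsilon)K$, so that $\bar x$ is interior to $K^+$. Fix $\theta\ne0$ and define

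$$G(u)=-\ln\frac{\operatorname{vol}\{x\in K^+:\theta^Tx\ge u\}}{\operatorname{vol}K^+}.$$

By Prékopa's theorem $G$ is convex, and it is finite near $\theta^T\bar x$. So there is an affine function $\ell$ with $\ell(x)\le G(\theta^Tx)/2$ for all $x$, and with equality at $\bar x$.

For $x$ uniform on $K^+$, the variable $\exp(-G(\theta^Tx))$ is uniform on $(0,1)$. Hence

$$\int_{K^+}e^\ell\le\operatorname{vol}K^+\int_0^1u^{-1/2}\,du=2\operatorname{vol}K^+.$$

Lemma 4.4 now gives

$$h(\tilde X)+\tfrac12G(\theta^T\bar x)\le\ln2+\ln\operatorname{vol}K+2\varepsilon d.$$

By (12) and Lemma 3.1, $h(\tilde X)\ge\ln\operatorname{vol}K-4\varepsilon d$. Therefore $G(\theta^T\bar x)\le\ln4+12\varepsilon d$ for every $\theta$. This bounds the depth of $\bar x$ in $K^+$, which equals the depth of $\hat x$ in $K$.

(3) There are $dT=(n/\varepsilon)^{O(1)}$ Gaussian coordinates. In the basis of monic Hermite polynomials, (8) therefore has rational data of total length $L^{O(1)}(n/\varepsilon)^{O(k)}$. These data can be computed within the same bound.

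The point $\bar x=0$, $U_j=-\xi_j$, $Z=0$ has $p_i\equiv1$ and objective value $dT/2$. At this point the variances vanish, and each constraint matrix is diagonal with entries at least one.

Add the constraint that the objective be at most $dT$, which does not change the minimum. The feasible set is then bounded, because $\mathbf EY\in Q$ and, by (4), $\mathbf E\|Y-\mathbf EY\|^2\le4nR^2$. It contains a ball about the point above and lies in another such ball. Both radii have bit length polynomial in the length of the data.

The ellipsoid method (Ref. 24) now performs step (2) in time polynomial in that length. Exact feasibility is obtained by moving slightly toward the known interior point. The estimate for $k$ following (7) completes the proof. $\square$

The theorem also gives error $\varepsilon n$ in $\ln\operatorname{vol}K$ in polynomial time, for fixed $\varepsilon$ and all $n$ and $d$. It suffices to apply it to $K\times[0,1]^n$. When $K=Q$ and $n-d$ is at least a fixed fraction of $n$, this replaces the factor $4.89^{\,n-d}$ of Ref. 9 by $(1+\varepsilon)^{n-d}$. When $n-d=o(d)$, the estimate of Ref. 9 remains better.

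## 5 A Barrier to Higher Accuracy

By a *formula* we mean a binary tree of AND and OR gates whose leaves are variables or negated variables. Its *acceptance probability* is the fraction of assignments that satisfy it.

**Theorem 5.1** Fix $0<c<1$. Suppose that a deterministic algorithm, with nondecreasing time bound $\mathcal T(L)$, performs one of the following tasks on all inputs (1)–(2) with $n\le7d$:

(a) it finds a point of depth at least $\frac14\exp(-d^{1-c})$ in $K$; or

(b) it finds a number within $d^{1-c}$ of $\ln\operatorname{vol}K$.

Then, for $0<\delta<1$, the acceptance probability of a formula with $S$ leaves can be computed to within $\delta$ deterministically, in time polynomial in $S/\delta$ and $\mathcal T((S/\delta)^{O(1)})$. The implied constant depends only on $c$.

**Proof:** We may assume that $1/\delta$ is an integer. By adding unused variables, we may also assume that there are exactly $S$ variables.

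For $x\in[-1,1]^S$, give the literals the values $\pm x_i$, and read AND as minimum and OR as maximum. Let $F(x)$ be the value at the root. It always equals one of the numbers $\pm x_i$. When no coordinate vanishes, it is positive exactly if the signs of $x$ satisfy the formula. Expectations below are over uniform $x$.

*Step 1: a difference of convex functions.* We write the value at each node $g$ as $\phi_g-\psi_g$. At a leaf take $\phi_g=\pm x_i$ and $\psi_g=0$. At a gate with children $a$ and $b$, put $m_g=\max(\phi_a+\psi_b,\ \phi_b+\psi_a)$ and

$$(\phi_g,\psi_g)=\begin{cases}(m_g,\ \psi_a+\psi_b)&\text{for OR},\\(\phi_a+\phi_b,\ m_g)&\text{for AND}.\end{cases} \tag{17}$$

By induction, both functions are convex and bounded in absolute value by the number of leaves below $g$.

Let $\phi,\psi$ be the pair at the root, and put

$$f_t=\max(\phi-t,\psi)=\psi+(F-t)_+,\qquad\alpha=\frac\delta{2S}.$$

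Then $f_0-f_\alpha=\min(F_+,\alpha)$. The event $0<F<\alpha$ has probability at most $S\alpha$. Hence $(\mathbf Ef_0-\mathbf Ef_\alpha)/\alpha$ is within $\delta/2$ of the acceptance probability.

It therefore suffices to compute $\mathbf Ef$ to within $\Delta=\alpha\delta/4$ for $f=f_0$ and for $f=f_\alpha$. In both cases $|f|\le S$.

*Step 2: a projected polytope.* Let $B=S+\lceil2S^2/\Delta\rceil$ and

$$K_f=\{(x,u):\ x\in[-1,1]^S,\ f(x)\le u\le B\}.$$

Introduce two auxiliary variables for each gate, standing for $\phi_g$ and $\psi_g$. Replace (17) by the three corresponding linear lower bounds, and bound both variables above by $S+1$. Impose the two lower bounds on $u$ that come from the definition of $f$, together with $u\le B$ and the bounds on $x$.

The expressions in (17) are nondecreasing in their arguments. So every feasible auxiliary variable is at least the function it stands for, and the true function values are feasible. Thus the system projects onto $K_f$.

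The system is bounded and has $7S-2$ inequalities. It is strictly feasible: at $x=0$ all the functions in (17) vanish, and we can choose small positive values that increase sufficiently toward the root.

Let $u^*$ be the last coordinate of the center of gravity of $K_f$. Direct integration gives

$$\operatorname{vol}K_f=2^S(B-\mathbf Ef),\qquad2u^*=B+\mathbf Ef-\frac{\operatorname{Var}f}{B-\mathbf Ef}. \tag{18}$$

In particular, $2u^*-B$ is within $\Delta/2$ of $\mathbf Ef$.

*Step 3: amplification.* Run the given algorithm on the product of $M$ copies of $K_f$. Its dimension is $d=M(S+1)$, and it has $n\le7d$. Choose $M=(S/\delta)^{O(1)}$ so large that

$$\vartheta:=\frac{d^{1-c}+\ln4}M\le\Big(\frac\Delta{6B}\Big)^2.$$

In case (b), dividing the output by $M$ gives $\ln\operatorname{vol}K_f$ to within $\vartheta$. By (18), this determines $\mathbf Ef$ to within $4B\vartheta\le\Delta/2$.

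In case (a), let $\bar u$ be the average of the $M$ last coordinates of the returned point. For a uniform point of the product, these coordinates are independent, have mean $u^*$, and lie in an interval of length at most $2B$. By Hoeffding's inequality, the returned point has depth at most

$$\exp\Big(-\frac{M(\bar u-u^*)^2}{2B^2}\Big).$$

Hence $(\bar u-u^*)^2\le2B^2\vartheta$. So $2\bar u-B$ is within $\Delta/2+3B\sqrt\vartheta\le\Delta$ of $\mathbf Ef$. $\square$

A quasi-polynomial $\mathcal T$ would thus distinguish, in deterministic quasi-polynomial time, unsatisfiable formulas from formulas satisfied by a constant fraction of assignments. By the theorem of Murray and Williams (Ref. 25), such a test implies that some language in nondeterministic quasi-polynomial time has no formulas of polynomial size. To our knowledge, that lower bound is open. In particular, it would follow if the factor $\varepsilon^{-2}$ in the exponent of (3) could be replaced by a power of $\ln(1/\varepsilon)$.

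## 6 Concluding Remarks

For fixed $\varepsilon$ and $n=O(d)$, one semidefinite program of polynomial size leads from the analytic center to a point of depth at least $\exp(-\varepsilon d)/4$. The same program determines $(\operatorname{vol}K)^{1/d}$ to within a factor $e^\varepsilon$. Because projections are allowed, the result also covers convex hulls of $O(d)$ points and zonotopes with $O(d)$ generators. With polynomially many inequalities, points or generators, the time is quasi-polynomial.

The exponent in (3) is large, and we do not propose the algorithm for practical use. Its guarantee concerns depth; we do not claim that the returned point is close to the center of gravity coordinate by coordinate.

Two questions remain. The first is whether polynomial time is possible for fixed $\varepsilon$ when $n/d$ is unbounded. The second is whether Theorem 5.1 holds for $K=Q$, since our reduction depends on projecting out the gate variables.
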